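# Classification with Strategically Withheld Data, One Report at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An applicant who knows how she will be classified may hide the features that count against her. Krishnaswamy, Li, Rein, Zhang and Conitzer showed that, for a known distribution, the best classifier against this behavior is given by a minimum cut. Their graph has a vertex for every possible report, so $k$ features with $q$ values each give $(q+1)^k$ vertices.

We show that the graph need not be built. Our classifier, LocalCut, is exactly truthful and has loss within $\epsilon$ of the optimum. It labels any report in time $(kq)^{O(h/\epsilon)}$, where $h\ge1$ bounds the mean deviation of the number of missing features. Features and labels may be arbitrarily correlated. When each feature goes missing independently with probability $p$ and the distribution is accessed by imputation, the time is $k^{O((1+\sqrt{pk})/\epsilon)}$, whatever the value of $q$. We prove a matching lower bound for this model, so the exponent is tight in $k$, $p$ and $\epsilon$. The method is to sample exactly from a continuous-time learning dynamic between applicants and classifier. It also estimates the maximum matching size of an $n$-vertex bipartite graph of degree $\Delta$, within $\epsilon n$, using $\Delta^{O(1/\epsilon)}$ queries.

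## 1 Introduction

A lender may ask for dozens of items: pay slips, references, scores from several bureaus. Few applicants have them all, so incomplete files must be considered. This gives an applicant with a poor reference an easy remedy, which is to leave it out. A lender who accepts one file has therefore accepted every file that contains it.

These constraints tie together decisions about applicants who have nothing in common.

**Example 1.** There are two features, and $*$ marks a missing value. The population is as follows.

| Report | $(A,*)$ | $(A,C)$ | $(*,C)$ | $(B,C)$ | $(B,*)$ |
|---|---|---|---|---|---|
| Good applicants | 1 | 0 | 2 | 0 | $v$ |
| Bad applicants | 0 | 2 | 0 | 2 | 0 |

If $v=0$, the unique best treatment of these reports is to reject them all, which makes three errors. If $v=2$, it is to accept them all, which makes four. So the right decision on $(A,*)$ depends on how common $(B,*)$ is.

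Krishnaswamy et al. (2021, Theorem 1) resolve all such dependencies at once with their Mincut classifier. It is optimal for a known distribution, and takes time polynomial in the size of the report space $\mathcal X$. But $|\mathcal X|$ is exponential in the number of features, and it grows with the precision at which they are recorded. The lender, meanwhile, only needs labels for the files that arrive. How much of the distribution must be examined to label one file?

**Our contributions.** Section 2 sets up the model, and the Supplement contains the proofs.

*Can a near-optimal truthful classifier be evaluated without visiting all of $\mathcal X$? (Section 3)* It can. The cost of LocalCut is governed by how much the number of missing features varies across the population (Theorem 1). Under independent missingness this variation is $O(\sqrt k)$, and the time falls from $\mathrm{poly}(|\mathcal X|)$ to $|\mathcal X|^{o(1)}$ for each fixed $\epsilon$. Given an imputation oracle, the size of the feature domains drops out entirely. We give up an additive $\epsilon$ in the loss, and nothing in truthfulness.

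*Can it be done faster? (Section 4)* In the imputation model, only the constant in the exponent can be improved. The number of oracle calls required is $k^{\Theta(\sqrt{pk}/\epsilon)}$ (Theorem 4).

**Related work.** Zhang, Cheng and Conitzer (2021) extend the cut formulation to more than two outcomes, again in time polynomial in the type space. Almost-linear-time flow algorithms (Chen et al. 2022) reduce the polynomial, but still read the whole graph. Zhang and Conitzer (2021) study the sample complexity of learning under strategic reports.

A truthful classifier is a monotone function on a partial order, and LocalCut is a local computation algorithm in the sense of Rubinfeld et al. (2011). The closest results are the local monotonicity correctors of Lange, Rubinfeld and Vasilyan (2022) and Lange and Vasilyan (2023). These apply to uniformly weighted orders of bounded degree, and their error guarantee is *twice* the optimum. Lange and Vasilyan also reach the optimum plus $\epsilon$ in time $2^{\tilde O(\sqrt k/\epsilon)}$, from random examples, for the uniform distribution on the Boolean cube. In our terms this is the case $q=1$, $p=1/2$, and it depends on polynomial approximation under that distribution. LocalCut uses queries, and reaches the optimum plus $\epsilon$ for arbitrary distributions.

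The underlying cut problem is a weighted bipartite vertex cover problem. For unweighted graphs of degree $\Delta$, the best bound we know of for estimating its value is $(\Delta/\epsilon)^{O(1/\epsilon^2)}$ queries (Yoshida, Yamamoto and Ito 2009). Behnezhad, Roghani and Rubinstein (2023) prove a lower bound of $\Delta^{\Omega(1/\epsilon)}$. Our method gives $\Delta^{O(1/\epsilon)}$ (Corollary 1), and our lower bound adapts an idea from their construction. Supplement A credits the other tools we use.

## 2 Preliminaries

**Reports and loss:** There are $k\ge2$ features, and the report space is $\mathcal X=([q]\cup\{*\})^k$. The *pattern* $S(x)$ is the set of features present in $x$, and $|x|=|S(x)|$. The report $x|_S$ keeps the features in $S$ and replaces the rest by $*$. We write $x\to x'$ if $x'=x|_S$ for some $S$.

For a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, let $\mathcal D^+(x)$ and $\mathcal D^-(x)$ be the probabilities of $(x,1)$ and $(x,0)$, and let $\mathcal D(x)$ be their sum. Agents prefer label 1, so a classifier $f:\mathcal X\to\{0,1\}$ has loss
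$$\ell(f)=\Pr_{(x,y)\sim\mathcal D}\Big[y\ne\max_{x':x\to x'}f(x')\Big].$$
Let $\mathrm{opt}=\min_f\ell(f)$.

**Truthful classifiers:** A classifier is *truthful* if $x\to x'$ implies $f(x)\ge f(x')$. Replacing $f$ by $x\mapsto\max_{x\to x'}f(x')$ makes it truthful and preserves its loss. Hence some truthful classifier attains $\mathrm{opt}$.

**Access to the distribution:** We are given an integer $s$ and a number $h\ge1$ such that
$$\mathbb E\,\big||x|-s\big|\le h .$$
If each feature is missing independently with probability $p$, we may take $h=1+\sqrt{pk}$. We consider two ways of knowing $\mathcal D$.

- *Table access.* The distribution is arbitrary, and we can look up $\mathcal D^\pm(x)$. This is the input of Mincut.
- *Imputation access.* A complete record $(z,y)\in[q]^k\times\{0,1\}$ has an arbitrary law $P$. An independent pattern $S$ has a law $\rho$ that we can evaluate, and $x=z|_S$. A call $\mathrm{Imp}(x,j)$ returns a draw from $P$ conditioned on $z\to x$, or refuses if that event has probability zero. Distinct pairs $(x,j)$ give independent draws, and a repeated call gives the same answer.

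**Local classifiers:** A *local classifier* is a program that maps a report to a label using a random seed and oracle calls. It keeps no memory between reports. Once the seed and the oracle's answers are fixed, it defines a single classifier on $\mathcal X$. Seeds consist of uniform reals, and operations on reals and on feature values have unit cost.

## 3 The LocalCut Classifier

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a local classifier $f$ such that:*

1. *$f$ is truthful for every seed and every realization of the oracle;*
2. *$\mathbb E\,\ell(f)\le\mathrm{opt}+\epsilon$;*
3. *$f(x)$ is computed in worst-case time $(kq)^{O(h/\epsilon)}$ with table access, and $k^{O(h/\epsilon)}$ with imputation access.*

We first isolate the optimization problem. Think of $N(x)$ below as the reports that $x$ can imitate.

**Definition 1.** A *cover instance* consists of a finite set $V$, sets $N(x)\subseteq V$, and weights $\mathcal D^\pm(x)\ge0$ with $\mathcal D(x)>0$ and $\sum_x\mathcal D(x)\le1$. The cost of $G:V\to[0,1]$ is
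$$\Psi(G)=\sum_{x\in V}\mathcal D^+(x)\big(1-G(x)\big)+\sum_{x\in V}\mathcal D^-(x)\max_{x'\in N(x)}G(x'),$$
where an empty maximum is 0. Let $\Psi^*$ be the minimum over $\{0,1\}$-valued $G$.

A *start* consists of numbers $\theta(x,x')>0$ for $x'\in N(x)$, and functions $\alpha,\beta\ge0$ on $V$, such that
$$\sum_{x'}\theta(x,x')<1,\qquad \sum_x\mathcal D(x)\theta(x,x')\le\mathcal D(x'),\qquad \ln\frac1{\theta(x,x')}\le\alpha(x)+\beta(x').\tag{1}$$

To minimize $\Psi$, we let bad applicants drift toward reports with high scores, while the classifier lowers the scores of reports that become crowded. Each $x\in V$ owns three *tokens*. A token chooses either a report or an outside option $\bot$.

| Token $i$ | Mass $w_i$ | Available reports | Payoff of $\bot$ | Initial probabilities of reports |
|---|---|---|---|---|
| $x^+$ | $\mathcal D^+(x)$ | $x$ | 1 | $1/2$ |
| $x^-$ | $\mathcal D^-(x)$ | $x$ | 0 | $1/2$ |
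| $x^\circ$ | $\mathcal D^-(x)$ | $N(x)$ | 0 | $\theta(x,\cdot)$ |

The remaining initial probability is on $\bot$. The token $x^\circ$ is a bad applicant looking for a report to imitate. The other two are slack variables, which let every report aim for a load of exactly 1.

**Definition 2 (Dynamics).** At time $t$, token $i$ has a distribution $\pi_t(\cdot\mid i)$ over its options, and report $x$ has a *gate* $a_t(x)$, with $a_0(x)=1/2$. The *load* and *score* of $x$ are
$$r_t(x)=\frac1{\mathcal D(x)}\sum_iw_i\pi_t(x\mid i),\qquad g_t(x)=a_t(x)\big(2-r_t(x)\big).$$
The payoff $u_t(i,c)$ is $g_t(c)$ for a report $c$, and is given by the table for $c=\bot$. Its mean under $\pi_t(\cdot\mid i)$ is $\bar u_t(i)$. The state evolves by
$$\dot\pi_t(c\mid i)=\pi_t(c\mid i)\big(u_t(i,c)-\bar u_t(i)\big),\qquad \dot a_t=2a_t(1-a_t)(1-r_t).\tag{2}$$

Write $\mathrm{clip}$ for truncation to $[0,1]$.

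**Theorem 2.** *The loads stay in $[0,2]$. For $T>0$, let $\bar g=\frac1T\int_0^Tg_t\,dt$ and $G=\mathrm{clip}(\bar g-\beta/T)$. Then*
$$\Psi(G)\le\Psi^*+\frac1T\Big(2+\sum_x\mathcal D(x)\big(\alpha(x)+\beta(x)\big)\Big).$$

Integrating (2) numerically would require a sum over all neighbors of a report at every step. The factor $2-r_t$ in the score lets us avoid this. Since it keeps the load at most 2, we can regard each report as having one *seat*. The seat holds token $i$ with probability
$$m_t(i\mid x)=\frac{w_i\pi_t(x\mid i)}{2\mathcal D(x)},$$
and is empty with probability $1-r_t(x)/2$. Every term of (2) is then a constant multiple of the probability of an event involving at most four samples.

> **Algorithm 1: Sample$(O,t)$.** The object $O$ is Choice$(i)$, Gate$(x)$ or Seat$(x)$.
>
> 1. Draw an exponential variable $E$ of rate 2. If $E>t$, return a draw from the initial law of $O$.
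> 2. Set $t'=t-E$. Below, each *draw* is a recursive call at time $t'$ with fresh randomness. Draw $O$, and call the result the *old value*.
> 3. If $O$ is Choice$(i)$, draw another Choice$(i)$, say $c$. Return $c$ if Coin$(i,c)$ succeeds, and the old value otherwise.
> 4. If $O$ is Gate$(x)$, draw another Gate$(x)$ and a Seat$(x)$. Return the majority of the two gate bits and the bit "the seat is empty".
> 5. If $O$ is Seat$(x)$ and the old value is empty, draw Gate$(x)$. If it is 1, return a new draw of Seat$(x)$. Otherwise return empty.
> 6. If $O$ is Seat$(x)$ and the old value is a token $i$, draw $c$ from Choice$(i)$. Return empty if Coin$(i,c)$ succeeds, and $i$ otherwise.
>
> For a report $c$, Coin$(i,c)$ draws Gate$(c)$ and Seat$(c)$, and succeeds if they are 1 and empty. Coin$(i,\bot)$ succeeds with probability half the payoff of $\bot$.

**Theorem 3.** *At time $t$, the outputs for Choice$(i)$, Gate$(x)$ and Seat$(x)$ have exactly the laws $\pi_t(\cdot\mid i)$, $\mathrm{Bernoulli}(a_t(x))$ and $m_t(\cdot\mid x)$. The expected number of calls to Sample is at most $2e^{6t}$.*

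This cost depends on neither the degrees nor the size of the instance.

**Implementing LocalCut:** Let $R=\lceil h/\epsilon\rceil$. The *band* is the set of reports with $\big||x|-s\big|\le R$. Take $V$ to be the reports in the band with $\mathcal D(x)>0$. For any $x$ in the band, put $N(x)=\{x'\in V:x\to x'\}$.

With table access, set $B=kq$ and $\rho(x)=\mathcal D(x)$. With imputation access, set $B=k$ and $\rho(x)=\rho(S(x))$. We use
$$\theta(x,x')=\tfrac13B^{|x'|-|x|}\min\Big\{1,\frac{\rho(x')}{\rho(x)}\Big\},\qquad T=\frac{5+4h\ln B}{\epsilon}.\tag{3}$$

Repeated runs of Algorithm 1 give an estimate $\widehat G(x')$ of $G(x')$. The seed also supplies one uniform threshold $\vartheta\in[0,1]$. LocalCut rejects below the band and accepts above it. It accepts a report $x$ in the band if some $x'\in N(x)$ has $\widehat G(x')>\vartheta$. Estimation errors can therefore affect accuracy, but never incentives.

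**Connection with Mincut:** One could instead run Mincut on a sample and accept the reports that can imitate an accepted sample point. This can require exponentially many points. Suppose that features are independent and uniform, each is missing with probability $1/2$, and every label is 1. A new report can imitate a given sample point with probability at most $(3/4)^k$. So $m$ points leave an expected loss of at least $1-m(3/4)^k$, although $\mathrm{opt}=0$.

## 4 A matching lower bound

By Markov's inequality, LocalCut run at accuracy $\epsilon/3$ has loss at most $\mathrm{opt}+\epsilon$ with probability at least $2/3$. No local classifier achieves this with a substantially smaller exponent.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let each feature be missing independently with probability $p\le1/2$, where $pk\ge C$, and let $k^{-\sqrt{pk}/8}\le\epsilon\le c$. Let $q$ be sufficiently large in terms of $k,p,\epsilon$.*

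*Suppose that, for every $P$, a local classifier with imputation access is truthful and has loss at most $\mathrm{opt}+\epsilon$, with probability at least $2/3$. Then it makes at least $k^{c\sqrt{pk}/\epsilon}$ oracle calls in the worst case.*

The hard population is a long version of Example 1. It contains two chains of $\Theta(1/\epsilon)$ classes, which differ only in the label frequency at their first class. Reports of moderate length should be accepted throughout one chain and rejected throughout the other.

Neighboring classes are linked through a $k^{-\Theta(\sqrt{pk})}$ fraction of an applicant's sub-reports. An applicant can pick out such a link, but imputation rarely meets one. Light "hub" classes add false links, so that the costs of crossing successive links multiply. The hubs play the part of the delusive vertices of Behnezhad, Roghani and Rubinstein (2023).

## 5 Conclusion

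The accuracy of Mincut can be approached one report at a time, with exact truthfulness and arbitrary dependence among the features. Under independent missingness and imputation access, the cost of doing so is $k^{\Theta(\sqrt{pk}/\epsilon)}$.

The results are theoretical, and the constants in the exponent are too large for direct use. The lower bound needs large feature domains and does not cover table access. The right exponent for binary features remains open.

## Ethics Statement

LocalCut decides unusually short and unusually long reports by their length alone. These make up at most an $\epsilon$ fraction of the population, but they could be concentrated in one group. This should be checked before the method is used on people.

# Supplement

## A Further related work

Solving a zero-sum game by averaging multiplicative-weights play is due to Freund and Schapire (1999). The bounded regret of the continuous-time version is also standard (Sorin 2009). Agrawal, Zadimoghaddam and Mirrokni (2018) apply related updates to allocation problems.

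Representing a nonlinear evolution by a random branching tree goes back to Wild (1951) and McKean (1966); see Mach, Sturm and Swart (2020) for a general treatment. Our contribution on this side is a dynamic for the cover problem that has both bounded regret and a branching rate independent of the degrees.

Kapralov et al. (2020) use recursive sampling for constant-factor matching estimates, and Dughmi et al. (2017) use exact sampling in mechanism design. Imputation access is the subcube conditioning model of distribution testing (Bhattacharyya and Chakraborty 2018). Chandrasekaran et al. (2026) extend polynomial regression for monotone functions to certain Ising models, with hypotheses that need not be monotone.

## B Proofs

### B.1 Proof of Theorem 2

The vector field in (2) is polynomial. It keeps each $\pi_t(\cdot\mid i)$ a positive probability vector and each gate in $(0,1)$, so the solution exists for all time.

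By (1), $r_0\le3/2$. As long as all loads are at most 2, all payoffs are nonnegative, and so
$$\dot r_t(x)\le r_t(x)g_t(x)\le2\big(2-r_t(x)\big).$$
Thus $2-r_t(x)\ge e^{-2t}/2$, and no load ever reaches 2.

For scores $g:V\to\mathbb R$ and choices $\pi$, let $\Lambda(g,\pi)$ be the mass-weighted expected payoff of all tokens, minus $\sum_x\mathcal D(x)g(x)$. The part of $\Lambda$ that depends on $g$ is $\sum_x\mathcal D(x)g(x)(r(x)-1)$.

Let $F:V\to\{0,1\}$ attain $\Psi^*$. Under the scores $F$, the tokens $x^+$, $x^-$ and $x^\circ$ earn at most $1$, $F(x)$ and $\max_{N(x)}F$ respectively. Hence $\Lambda(F,\pi)\le\Psi^*$ for every $\pi$. Since $g_t-a_t=a_t(1-r_t)$,
$$\Lambda(g_t,\pi_t)-\Lambda(F,\pi_t)=\sum_x\mathcal D\,(F-g_t)(1-r_t)\le\sum_x\mathcal D\,(F-a_t)(1-r_t).$$
The quantity $2(F-a_t)(1-r_t)$ is the derivative of $\ln a_t$ where $F=1$, and of $\ln(1-a_t)$ where $F=0$. Its integral is therefore at most $\ln2$. Put $U_i=\frac1T\int_0^T\bar u_t(i)\,dt\ge0$. Averaging over time gives
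$$\sum_iw_iU_i-\sum_x\mathcal D(x)\bar g(x)\le\Psi^*+\frac{\ln2}{2T}.\tag{4}$$

Likewise, $u_t(i,c)-\bar u_t(i)$ is the derivative of $\ln\pi_t(c\mid i)$, so its integral is at most $\ln(1/\pi_0(c\mid i))$. For the three tokens of $x$, and for $x'\in N(x)$, this gives
$$\max\{1,\bar g(x)\}\le U_{x^+}+\frac{\ln2}T,\qquad \bar g(x)\le U_{x^-}+\frac{\ln2}T,\qquad \bar g(x')\le U_{x^\circ}+\frac{\alpha(x)+\beta(x')}T.$$
By the definition of $G$, it follows that
$$\begin{aligned}
1-G(x)&\le U_{x^+}-\bar g(x)+(\ln2+\beta(x))/T,\\
0&\le U_{x^-}-\bar g(x)+(\ln2)/T,\\
\max_{N(x)}G&\le U_{x^\circ}+\alpha(x)/T.
\end{aligned}$$
Multiply these by $\mathcal D^+(x)$, $\mathcal D^-(x)$ and $\mathcal D^-(x)$, sum over $x$, and apply (4). Since $\frac32\ln2<2$, the theorem follows. ∎

### B.2 Proof of Theorem 3

Each call makes at most four recursive calls. The recursion is therefore dominated by a branching process in which each particle splits into four at rate 2. That process is almost surely finite at time $t$, and its tree has $(4e^{6t}-1)/3$ nodes in expectation.

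Let $\mathbf p_t$ be the vector of output laws of all objects. Recursive calls use fresh randomness, so steps 2–6 produce the laws $\Gamma(\mathbf p_{t'})$ for a fixed polynomial map $\Gamma$. Conditioning on $E$ gives
$$\mathbf p_t=e^{-2t}\mathbf p_0+\int_0^t2e^{-2(t-t')}\,\Gamma(\mathbf p_{t'})\,dt',$$
that is, $\dot{\mathbf p}=2(\Gamma(\mathbf p)-\mathbf p)$. Solutions of this equation are unique, so it suffices to check that $(\pi_t,a_t,m_t)$ is one.

At these laws a seat is empty with probability $b=1-r/2$. Since $ab=g/2$, Coin$(i,c)$ succeeds with probability $u(i,c)/2$. The three components of $\Gamma$ are thus
$$\pi(c)\frac{u(i,c)}2+\pi(c)\Big(1-\frac{\bar u(i)}2\Big),\qquad a^2+2a(1-a)b,\qquad ba\,m(i)+m(i)\Big(1-\frac{\bar u(i)}2\Big).$$
Subtracting the current values and doubling gives
$$\pi(c)\big(u(i,c)-\bar u(i)\big),\qquad 2a(1-a)(1-r),\qquad m(i)\big(g-\bar u(i)\big).$$
The first two are (2). The third is $\dot m_t(i\mid x)$, because $m_t(i\mid x)$ is a constant multiple of $\pi_t(x\mid i)$. The equation for the empty seat follows because probabilities sum to 1. ∎

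### B.3 Proof of Theorem 1

We prove an excess loss of at most $6\epsilon$; the theorem follows on rescaling $\epsilon$.

**The choice (3) is a start.** First, $\sum_{x'}\theta(x,x')\le\frac13(1+1/k)^k<1$. Next,
$$\frac{\mathcal D(x)\theta(x,x')}{\mathcal D(x')}=\tfrac13B^{|x'|-|x|}\min\Big\{1,\frac{\rho(x)}{\rho(x')}\Big\}\cdot J,\tag{5}$$
where $J=1$ with table access and $J=\Pr[z\to x\mid z\to x']$ with imputation access. In the first case, each added feature has $q$ possible values and $B=kq$. In the second, $J$ sums to 1 over the reports with a given pattern. In both cases, the sum of (5) over $x$ is at most $\frac13(1+1/k)^k<1$.

For $x'\in V$, define
$$\varphi(x')=\ln\max\Big\{k^{|x'|-|x|}\frac{\rho(x)}{\rho(x')}:\ x\text{ in the band},\ x\to x'\Big\}\ge0 .$$
Bound the maximum by a sum and exchange the order of summation, working with patterns in the imputation case. This gives
$$\sum_{x'}\mathcal D(x')e^{\varphi(x')}\le(1+1/k)^k\le e.$$
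Since $\varphi\le e^{\varphi-1}$, we get $\sum_{x'}\mathcal D(x')\varphi(x')\le1$. Moreover,
$$\ln\frac1{\theta(x,x')}\le\ln3+2(|x|-|x'|)\ln B+\varphi(x').$$
So (1) holds with
$$\alpha(x)=\ln3+2\big||x|-s\big|\ln B,\qquad\beta(x)=\varphi(x)+2\big||x|-s\big|\ln B.$$
These satisfy $\sum_x\mathcal D(\alpha+\beta)\le3+4h\ln B$. The restriction to $V$ of an optimal truthful classifier has cost at most $\mathrm{opt}$. Theorem 2 now gives $\Psi(G)\le\mathrm{opt}+\epsilon$.

**The initial laws can be sampled.** A report in the band has at most $(k+1)^{2R}$ sub-reports in the band. It has at most $(B+1)^{2R}$ extensions there, counting only patterns in the imputation case. Enumerating these computes $\beta$ and samples the initial choices. One lookup, or one imputation call together with $\rho$, tests membership in $V$.

The initial seat at $x'$ is sampled as follows.

- With probability $1/4$, draw a label given $x'$, and return $x'^+$ or $x'^-$ accordingly.
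- With probability $1/2$, select $x$ with probability (5), or nothing with the remaining probability. If some $x$ is selected, draw its label, and return $x^\circ$ if the label is 0.
- In all other cases, return empty.

With imputation access, we first select the pattern of $x$. A single call $\mathrm{Imp}(x',j)$ then supplies its values and its label.

**Estimation.** For $x'\in V$, one *run* picks a uniform time in $[0,T]$ and samples Gate$(x')$ and Seat$(x')$ independently at that time. It outputs 2 if they are 1 and empty, and 0 otherwise. By Theorem 3, its mean is $\bar g(x')$.

Stop any run that exceeds $4e^{6T}/\epsilon$ calls, and count it as 0. By Markov's inequality, this changes the mean by at most $2\epsilon$. Average $O(\epsilon^{-2}\log((k+1)^{2R}/\epsilon))$ runs, subtract $\beta(x')/T$, and clip, to obtain $\widehat G(x')$. By Hoeffding's inequality, $|\widehat G(x')-G(x')|\le3\epsilon$ except with probability $\epsilon(k+1)^{-2R}$. A union bound gives, for each $x\in V$,
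$$\mathbb E\max_{x'\in N(x)}|\widehat G(x')-G(x')|\le4\epsilon.$$

This needs no independence between different $x'$. So each estimate reads the same seed from its beginning, and numbers its own oracle calls $j=1,2,\dots$. Then $\widehat G(x')$ does not depend on which report is being classified.

**Conclusion.** If $x\to x'$ and both lie in the band, then $N(x')\subseteq N(x)$. Together with the rule outside the band, this proves truthfulness.

Averaged over $\vartheta$, a report $x\in V$ is accepted with probability $\max_{N(x)}\widehat G\ge\widehat G(x)$. The mass outside the band is at most $h/R\le\epsilon$. Hence
$$\mathbb E\,\ell(f)\le\epsilon+\mathbb E\,\Psi(\widehat G)\le\mathrm{opt}+6\epsilon .$$
The time is at most $e^{6T}(B+1)^{O(R)}\,\mathrm{poly}(k,R,1/\epsilon)=B^{O(h/\epsilon)}$. ∎

### B.4 Proof of Theorem 4

We first describe a population of abstract records, and what each set of features reveals about a record. We then encode the records as feature vectors. Finally, we show that an accurate classifier must distinguish two classes, and that this takes many calls. Throughout, $C$ is sufficiently large and $c$ sufficiently small.

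**Parameters.** Let
$$d=\big\lfloor\sqrt{kp(1-p)}\big\rfloor\ge\tfrac12\sqrt{pk},\qquad k_1=\lfloor(1-p)k\rfloor,\qquad k_0=k_1-d,\qquad\delta=k^{-d}.$$
The assumption on $\epsilon$ gives $\delta\le\epsilon^4$.

Call a pattern $S$ *blank* if $|S|<k_0$, *low* if $k_0\le|S|\le k_1$, and *high* if $|S|>k_1$. By the Berry–Esseen theorem, the probabilities of low and high patterns satisfy $P_{\rm lo}\in[0.33,0.35]$ and $P_{\rm hi}\in[0.49,0.51]$. Also, $\Pr[|S|\ge k_1+10d]\ge4\lambda$ for an absolute constant $\lambda\in(0,0.1)$. Set
$$\kappa=\frac\lambda{12},\qquad L=\Big\lfloor\frac{\kappa}{640\epsilon}\Big\rfloor-1,\qquad w_0=\frac1{8(L+1)},\qquad\tau=\frac\epsilon L .$$
Then $w_0\kappa\ge80\epsilon$.

**Classes.** There are three kinds of class $b$, with masses $w(b)$.

- The *chain classes* $(j,+)$ and $(j,-)$, for $0\le j\le L$, have rank $j$ and mass $w_0$ each.
- The *hubs* $\mathsf h_j$, for $0\le j<L$, have rank $j$ and mass $\tau$ each.
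- One *inactive* class has the remaining mass, $3/4-\epsilon$.

Define a Markov kernel $K$ on classes. For distinct active classes, $K(b,b')=w(b')$ if one of them is a hub whose rank is at most that of the other. For consecutive classes of the same chain, $K(b,b')=\delta$. All other off-diagonal entries are 0, and the diagonal, which is at least $1/2$, takes the remainder. The kernel is reversible with respect to $w$.

Class $b$ has label 1 with probability $\eta_b$. For the inactive class, $\eta_b=0$. For an active class, $\eta_b$ is defined by
$$(1-\eta_b)P_{\rm hi}-(2\eta_b-1)P_{\rm lo}=\begin{cases}-\kappa&b=(0,+),\\ \kappa&b=(0,-),\\0&\text{otherwise.}\end{cases}\tag{6}$$
These values lie in $[0.6,0.8]$, so $(1-\eta_b)P_{\rm hi}\lambda\ge\kappa$.

**Slots.** Select each $k_1$-subset of $[k]$ independently with probability $k^{-3d}$. Delete every selected set that meets another selected set in at least $k_0$ elements. The survivors form a family $\mathcal A$ of *slots*, whose law is invariant under permutations of $[k]$. A *trace* on $S$ is a set $S\cap A$ of size at least $k_0$, with $A\in\mathcal A$. We need two facts.

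(S1) *A fixed low pattern has a trace with probability at most $\delta$.* Extend it to a $k_1$-set. At most $k^{2d}$ sets of size $k_1$ meet that set in $k_0$ or more elements, and a union bound applies.

(S2) *A fixed set of size at least $k_1+10d$ contains at least $1/\delta$ slots with probability at least $1/2$.* It has at least $(k_1/(10d))^{10d}\ge k^{4.5d}$ subsets of size $k_1$. The number selected has mean $\mu\ge k^{1.5d}$, and is below $\mu/2$ with probability at most $4/\mu$. The expected number deleted is at most $\delta\mu$, so more than $\mu/4$ are deleted with probability at most $4\delta$.

**Records and views.** A *record* $\omega$ consists of a class $b\sim w$, a label $y\sim\mathrm{Bernoulli}(\eta_b)$, an independent family $\mathcal A$, and a value $v_A\sim K(b,\cdot)$ for each slot. The label and the values are independent given $b$ and $\mathcal A$. The *view* $W_S(\omega)$ is defined as follows.

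- If $S$ is blank, the view is a constant.
- If $S$ is low and has no trace, the view is $\mathrm{pure}(b)$.
- If $S$ is low and lies inside a slot $A$, which is necessarily unique, the view is $\mathrm{pure}(v_A)$.
- Otherwise the view lists $b$, the traces on $S$ with their slots' values, and also $y$ if $S$ is high.

The view on $S$ determines the view on each subset of $S$. In particular, every low subset of a set with view $\mathrm{pure}(v)$ has view $\mathrm{pure}(v)$. The view on $[k]$ determines $\omega$.

**Encoding.** Suppose the classifier makes at most $Q=\lfloor k^{c\sqrt{pk}/\epsilon}\rfloor$ calls. Let $M$ bound the number of possible views on any pattern, and put $\gamma=1/(200QM)$.

For each nonempty report $x$, independently, let $H(x)$ equal each possible view on $S(x)$ with probability $\gamma$, and be *void* otherwise. A report $x$ *realizes* $W_{S(x)}(\omega)$ if $H(x|_S)=W_S(\omega)$ for all nonempty $S\subseteq S(x)$. The distribution $P_H$ draws $\omega$, then a uniform $z\in[q]^k$ realizing $W_{[k]}(\omega)$, and outputs $(z,y)$. Below, $o(1)$ refers to $q\to\infty$ with all other parameters fixed.

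We compare the true oracle with an *ideal oracle*. The ideal oracle begins with a root record, to which it attaches a uniform vector in $[q]^k$. If a query is the restriction to $S$ of the vector of an earlier record $\omega$, it draws a new record conditioned on having view $W_S(\omega)$. It returns that record's label, and the query completed with uniform symbols. It refuses all other queries.

**Lemma 1.** *With probability $1-o(1)$ over $H$, the law of $z|_S$ given $\omega$ is within $o(1)$ in total variation of uniform on the realizations of $W_S(\omega)$, for all $\omega$ and $S$.*

*Moreover, fix any law for the root record, and consider an algorithm that receives the root's vector and makes at most $Q$ queries. Its true transcript, averaged over $H$, is within $0.01$ in total variation of its ideal transcript, for large $q$.*

*Proof.* Fix a report with pattern $S$, a feature $i\notin S$, and prescribed views on the $2^{|S|}$ subsets of $S\cup\{i\}$ that contain $i$. The number of values of feature $i$ that produce these views under $H$ is $\mathrm{Binomial}(q,\gamma^{2^{|S|}})$. By Chernoff's bound and a union bound over $O(q^k)$ choices, all these counts are within a factor $1+o(1)$ of their means with probability $1-o(1)$. Call such an $H$ *regular*, and define $P_H$ arbitrarily for other $H$.

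Let $H$ be regular. Adding features one at a time, each realization of $W_S(\omega)$ extends to
$$(1+o(1))\,q^{k-|S|}\gamma^{2^k-2^{|S|}}$$
realizations of $W_{[k]}(\omega)$. This proves the first claim. It also shows that, on a query realizing a view $W$ on $S$, the true oracle produces a given compatible pair $(\omega',z')$ with probability
$$(1+o(1))\,\Pr[\omega'\mid W_S=W]\;q^{|S|-k}\gamma^{2^{|S|}-2^k}.\tag{7}$$
The same holds for the root, with $S=\emptyset$ and its prescribed law.

Fix the algorithm's randomness, and include the hidden records in the transcript. Call an ideal transcript *clean* if each newly drawn symbol has not appeared before in any query or answer. An ideal transcript is clean with probability $1-o(1)$.

A clean transcript prescribes consistent values of $H$ on the nonempty sub-reports of its vectors. An answer to a query with pattern $S$ adds exactly $2^k-2^{|S|}$ prescriptions, each of probability $\gamma$. These factors cancel the powers of $\gamma$ in (7).

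A refused query is never prescribed. It is not a sub-report of an earlier vector, and every report prescribed later contains a later symbol. So, conditioned on the prescriptions, all refused queries are void with probability at least $1-QM\gamma$. Also, $H$ is still regular with probability $1-o(1)$, since only a bounded number of its entries have been fixed.

Every clean transcript therefore has true probability at least $1-1/200-o(1)$ times its ideal probability. The second claim follows. ∎

**Accuracy forces a distinction.** A *test report* of class $b$ is $z|_S$, where the record is conditioned on having class $b$ and $S$ is conditioned on being low.

**Lemma 2.** *Let $H$ be regular, and let $f$ be truthful with $\ell(f)\le\mathrm{opt}+\epsilon$. Then $f$ accepts a test report of class $(L,+)$ with probability at least $0.9$ more than one of class $(L,-)$.*

*Proof.* Let $f_S(W)$ be the average of $f$ over the realizations of the view $W$ on $S$. By Lemma 1,
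$$\ell(f)=\Pr[y=1]+\mathbb E\big[(1-2y)f_S(W_S(\omega))\big]+o(1).\tag{8}$$
By Lemma 1 and truthfulness, $f_S(W_S(\omega))\ge f_{S'}(W_{S'}(\omega))-o(1)$ whenever $S'\subseteq S$. Let $F(b)$ be the mean of $f_S(\mathrm{pure}(b))$ over a random low pattern.

Let $b,b'$ be consecutive in a chain. We claim that
$$\mathbb E\big[f_S(W_S)\mid b,\ y=0,\ S\text{ high}\big]\ge F(b)+\lambda\big(F(b')-F(b)\big)_+-\delta-o(1).\tag{9}$$

Let $\mathcal E$ be the event that $S$ contains a slot of value $b'$. By (S2), its conditional probability is at least $4\lambda\cdot\frac12(1-1/e)\ge\lambda$. Draw an independent size $n$ from the size distribution of low patterns. On $\mathcal E$, choose such a slot uniformly, and let $S'$ be a uniform $n$-subset of it. Off $\mathcal E$, let $S'$ be a uniform $n$-subset of $S$.

By permutation invariance, $S'$ has the law of a low pattern both given $\mathcal E$ and given its complement. Its view is $\mathrm{pure}(b')$ on $\mathcal E$. Off $\mathcal E$ it is $\mathrm{pure}(b)$, except on an event of probability at most $\delta$, by (S1). So the left side of (9) is at least
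$$\Pr[\mathcal E]F(b')+(1-\Pr[\mathcal E])F(b)-\delta-o(1).$$
Always using the second rule for $S'$ shows that it is also at least $F(b)-\delta-o(1)$. Together these prove (9).

We now bound the expectation in (8). Blank patterns contribute at least 0, because their views are constant and $\Pr[y=1]\le1/2$. On the other patterns, the inactive class contributes at least 0, and the hubs at least $-\epsilon$.

For a chain class $b$, low patterns contribute at least $-w_0[(2\eta_b-1)P_{\rm lo}F(b)+\delta]$. High patterns with $y=1$ contribute at least $-w_0\eta_bP_{\rm hi}$. For high patterns with $y=0$ we use (9). We take $b'$ to be the previous class in the $+$ chain and the next class in the $-$ chain, and omit the middle term when there is no such class.

By (6), the terms involving $F$ total at least
$$w_0\kappa\Big[-F(0,+)+\sum_{j=1}^L\big(F(j-1,+)-F(j,+)\big)_++F(0,-)+\sum_{j=1}^{L}\big(F(j,-)-F(j-1,-)\big)_+\Big].$$
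After dropping the positive parts, the sums telescope. Put $Z=\Pr[y=1]-w_0P_{\rm hi}\sum_{b\text{ in a chain}}\eta_b$. The chains have total mass $1/4$, so
$$\ell(f)\ge Z-w_0\kappa\big(F(L,+)-F(L,-)\big)-\epsilon-\delta/2-o(1).$$

For comparison, accept $x$ if some nonempty sub-report $x'$ has $H(x')=\mathrm{pure}(j,+)$ for some $j$, or has $H(x')$ displaying $y=1$. This classifier is truthful. It rejects blank patterns and the inactive class. In the $-$ chain it accepts exactly the high reports with $y=1$. In the $+$ chain it accepts all high reports with $y=1$ and all low reports without a trace. By (6) and (S1),
$$\mathrm{opt}\le Z-w_0\kappa+\epsilon+\delta/8.$$

Combining the two bounds gives $w_0\kappa\big(1-F(L,+)+F(L,-)\big)\le4\epsilon$ for large $q$. Hence $F(L,+)-F(L,-)\ge0.95$. Finally, a test report of class $b$ is accepted with probability within $\delta+o(1)$ of $F(b)$. ∎

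**The distinction is expensive.** Consider the following *tree game*. The root has class $(L,+)$ or $(L,-)$. In each move, the player selects an existing node and creates a child, whose class is drawn from $K$ given the parent's class. The player learns the child's class if its rank is 0, and otherwise learns only that its rank is positive.

**Lemma 3.** *For any adaptive player making at most $n$ moves, the transcripts under the two root classes are within $n(2\delta/\tau)^L$ in total variation.*

*Proof.* Give each non-root node $v$ independent uniform variables $U_{v,0},\dots,U_{v,L}\in[0,1]$, and generate its class in rounds. Round $j$ is reached when the rank is at least $j$. It uses $U_{v,j}$ and the parent's class to choose a class of rank $j$, or to continue, with the conditional probabilities given by $K$. For $j<L$ we can arrange the following.

(a) If the parent has rank at least $j$, then $U_{v,j}<\tau$ yields $\mathsf h_j$. This is possible because $K(b,\mathsf h_j)\ge\tau$ for every such class $b$.

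(b) If the parent has rank greater than $j$, then round $j$ is reached with probability exactly $1-j\tau\ge1/2$. It yields $\mathsf h_j$ if $U_{v,j}<\tau/(1-j\tau)$. It yields $(j,\pm)$ if $U_{v,j}>1-\delta/(1-j\tau)$ and the parent has class $(j+1,\pm)$. Otherwise it continues.

We evaluate the rounds lazily, and store all results. The procedure $\mathrm{Ask}(v,j)$ applies when $v$ is known to have rank at least $j$, and returns the outcome of round $j$. It aborts the game if $j=L$. Otherwise it returns "continue" at the root. At a node $v$ with parent $u$, it answers directly if the class of $u$ is known. If not, it reads $U_{v,j}$, which we call a *toss*, and proceeds as follows.

1. If $U_{v,j}<\tau$, return $\mathsf h_j$. Call this a *stop*.
2. Otherwise call $\mathrm{Ask}(u,j)$. If that returns "continue" and $U_{v,j}>1-2\delta$, also call $\mathrm{Ask}(u,j+1)$.
3. Return the outcome. It is now determined, either by the class of $u$ or by (b).

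The procedure maintains an invariant: if $v$ is known to have rank at least $j$, then either the class of $u$ is known, or $u$ is known to have rank at least $j$. This justifies the use of (a) in step 1, and the calls in step 2. Each move of the player is answered by one call $\mathrm{Ask}(v,0)$.

Let $R_0\le n$ count these calls. For $j\ge1$, let $R_j$ count the calls for round $j$ made from round $j-1$. Let $N_j$ count the tosses in round $j$.

Each of the $R_j$ calls starts a sequence of round-$j$ calls along ancestors, and this sequence contains at most one stop. Every toss reads a fresh uniform variable, and the number of tosses is bounded. So the expected number of stops is $\tau\,\mathbb EN_j$, and $\tau\,\mathbb EN_j\le\mathbb ER_j$. In the same way, $\mathbb ER_{j+1}\le2\delta\,\mathbb EN_j$.

The probability of aborting is thus at most $\mathbb ER_L\le n(2\delta/\tau)^L$. Unless the game aborts, the sign of the root is never consulted, and the two transcripts coincide. ∎

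**Lemma 4.** *For a root record conditioned on class $(L,+)$ or $(L,-)$, any $Q$ queries to the ideal oracle can be simulated exactly with at most $2Q$ moves of the tree game.*

*Proof.* For each record, the simulator stores the slot family, label and vector explicitly. It represents the class by a node of the tree. It represents each fresh slot value by a child of that node, which it creates only when needed. It can draw labels because $\eta_b$ is the same for all classes of positive rank. A query that restricts a record to $S$ falls into one of three cases.

*The pattern is blank.* The new record is independent of everything so far. The simulator samples it, and all records later derived from it, without using the game.

*The view is pure.* Let $u$ be the node carrying its value $v$, creating $u$ if necessary. Since $wK=w$, every slot family that makes $S$ pure gives the view $\mathrm{pure}(v)$ the same probability, $w(v)$. So the new family has the law of $\mathcal A$ conditioned on $S$ being pure, whatever $v$ is.

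If $S$ has no trace in the new family, then $u$ is the new class node. If $S$ lies in a slot, then $u$ is that slot's node. By reversibility the new class then has law $K(v,\cdot)$, so we take a new child of $u$. The label and all other slot values are fresh.

*The view is of the remaining kind.* The class node is kept. The new family has the law of $\mathcal A$ conditioned on its traces on $S$, and slots with those traces keep their values. All other values are fresh. The label is kept if $S$ is high, and is fresh otherwise.

Each case produces the required conditional law and creates at most two nodes. ∎

**Completing the proof.** Average over $H$, the seed and the oracle. By Lemma 2, the acceptance probabilities of test reports from classes $(L,+)$ and $(L,-)$ differ by at least $\frac23\cdot0.9-\frac13-o(1)$. By Lemma 1, they still differ by at least $0.2$ under the ideal oracle. Lemmas 3 and 4 then give
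$$0.2\le2Q\,(2\delta/\tau)^L .$$
Since $2L\le1/\epsilon$ and $\delta\le\epsilon^4$, we have $2\delta/\tau\le\delta/\epsilon^2\le\sqrt\delta$. Thus $Q\ge k^{dL/2}/10$. As $d\ge\sqrt{pk}/2$ and $L=\Omega(1/\epsilon)$, this contradicts the choice of $Q$ when $c$ is small enough. ∎

## C Other observations

Theorems 2 and 3 apply to every cover instance, including ordinary graphs.

**Corollary 1.** *Given neighbor queries to an $n$-vertex bipartite graph of maximum degree $\Delta\ge2$, its maximum matching size can be estimated within $\epsilon n$, with probability at least $2/3$, using $\Delta^{O(1/\epsilon)}$ queries.*

*Proof.* We may assume that the two sides are known. If they are not, pass to the bipartite double cover, which consists of two copies of the graph.

Give each left vertex weight $\mathcal D^-=1/n$, and let $N(x)$ be its neighborhood. Give each right vertex weight $\mathcal D^+=1/n$ and $N(x)=\emptyset$. All other weights are 0. Then $n\Psi^*$ is the minimum size of a vertex cover, which equals the maximum matching size by Kőnig's theorem.

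The values $\theta=1/(2\Delta)$, $\alpha=\ln(2\Delta)$ and $\beta=0$ form a start. Its initial laws can be sampled with $O(\Delta)$ queries. For $T=(2+\ln(2\Delta))/\epsilon$, Theorem 2 gives $\Psi(G)\le\Psi^*+\epsilon$. Rounding $G$ at a uniform threshold preserves its cost in expectation, so also $\Psi(G)\ge\Psi^*$.

Sample $O(\epsilon^{-2})$ vertices, and estimate $G$ at each of them and at their neighbors as in B.3. This estimates $\Psi(G)$ within $O(\epsilon)$ using $e^{6T}\mathrm{poly}(\Delta,1/\epsilon)=\Delta^{O(1/\epsilon)}$ queries. Rescaling $\epsilon$ completes the proof. ∎
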